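# On the EXP-Completeness of Levin's Kolmogorov Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The set $\mathsf{R_{Kt}}$ of strings with high Levin–Kolmogorov complexity is the decision problem associated with learning $\mathsf{EXP/poly}$. It has been known since 2002 to be hard for EXP under non-uniform reductions and under nondeterministic reductions. We show that neither advice nor nondeterminism is needed. Our results are unconditional and hold for every efficient multitape universal machine.

1. (Uniform Completeness) $\mathsf{EXP}=\mathsf{ZPP}^{\mathsf{R_{Kt}}}$.
2. (Robustness to Approximation) Estimating $\mathsf{Kt}$ within additive error $O(\log n)$ is EXP-hard under probabilistic polynomial-time Turing reductions.
3. (Reducing Search and Learning to Decision) Finding an exactly optimal $\mathsf{Kt}$ description, succinct search for EXP, and proper agnostic and online learning of $\mathsf{EXP/poly}$ all reduce to deciding $\mathsf{R_{Kt}}$.

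The reduction skips through an exponentially long computation using a cascade of sequence predictors. Each predictor errs rarely because its data can be generated by simulating the predictors before it.

**Keywords and phrases** Kolmogorov Complexity, Hardness of Learning, Sequence Prediction, Succinct Search, Black-Box Reductions

## 1 Introduction

What can an efficient algorithm compute if it is told which strings are compressible? Levin's measure $\mathsf{Kt}(u)$ [18] is the minimum of $|p|+\lceil\log t\rceil$ over programs $p$ that output $u$ in $t$ steps. The language $\mathsf{R_{Kt}}=\{u:\mathsf{Kt}(u)\ge |u|/2\}$ is decidable in exponential time, so the answer for this measure is at most EXP.

Allender, Buhrman, Koucký, van Melkebeek and Ronneburger [1] proved that $\mathsf{EXP}\subseteq\mathsf{P}^{\mathsf{R_{Kt}}}/\mathsf{poly}$ and $\mathsf{EXP}=\mathsf{NP}^{\mathsf{R_{Kt}}}$. They also proved that $\mathsf{R_{Kt}}$ is not EXP-complete under polynomial-time many-one reductions. For uniform probabilistic reductions, their methods reach PSPACE.

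The same boundary appears in the work of Rajgopal and Santhanam [22] on learning beyond $\mathsf{P/poly}$. They show that $\mathsf{EXP/poly}$ is efficiently learnable exactly when $\mathsf{EXP}=\mathsf{BPP}$, and that $\mathsf{R_{Kt}}\in\mathsf{BPP}$ exactly when its succinct search problem is easy. Both arguments use the assumed algorithm to collapse EXP to PSPACE, and then use a downward self-reducible PSPACE-complete problem [16, 27]. As they point out for the learning result, the collapse needs the algorithm to be efficient. Oracle access to it is not enough.

In this paper we give a reduction from all of EXP that uses $\mathsf{R_{Kt}}$ only as an oracle.

### 1.1 Uniform Completeness

▶ **Theorem 1.1.** $\mathsf{EXP}=\mathsf{ZPP}^{\mathsf{R_{Kt}}}$.

With bounded error, an approximate oracle suffices. For a constant $g\ge0$, call a set $R$ a *$g$-approximation* of $\mathsf{R_{Kt}}$ if, for all nonempty $u$,

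$$\mathsf{Kt}(u)\ge |u|/2+g\log|u|\ \Rightarrow\ u\in R,\qquad \mathsf{Kt}(u)<|u|/2-g\log|u|\ \Rightarrow\ u\notin R.$$

▶ **Theorem 1.2.** *For every $L\in\mathsf{EXP}$ and $g\ge0$, there is a probabilistic polynomial-time oracle machine that decides $L$ with error at most $1/3$, given any $g$-approximation of $\mathsf{R_{Kt}}$ as its oracle.*

These theorems compare with earlier work as follows.

- They imply both of the EXP-hardness inclusions quoted from [1]. To our knowledge, no uniform probabilistic polynomial-time reduction from EXP to $\mathsf{R_{Kt}}$ was known.
- Hirahara [13] proved $\mathsf{EXP}^{\mathsf{NP}}\subseteq\mathsf{P}^{\mathsf{R_K}}$ for time-unbounded Kolmogorov complexity. We borrow his idea that an oracle accurate to $O(\log n)$ bits supports decoding with polynomial-size lists. In his setting running time is free. For $\mathsf{Kt}$, a computation of length $2^n$ costs $n$ bits, so direct decoding gives a list of size $2^n$.
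- Gutfreund and Vadhan [12] give evidence against mildly adaptive reductions from EXP to arbitrary distinguishers. Our reduction is highly adaptive, and it needs an oracle that is accurate on both sides of the threshold.

**Overview of the techniques.** Consider a computation of length $T=2^n$. We assign to each time $\tau$ a polynomial-length *label* $\alpha_\tau$ that summarizes the computation so far. With the oracle, we can compute $\alpha_{\tau+1}$ from $\alpha_\tau$, and we can recognize $\alpha_\tau$ when it is presented to us. The task is to reach $\alpha_T$ in polynomial time.

To cross a time interval, we try to predict the label at its right end. If this fails, we cross its two halves recursively. Each depth $j$ of the recursion has its own predictor, which sees the sequence $Y_j$ of labels requested at that depth. The predictor weights a program $p$ running in time $t$ by about $2^{-|p|}/t$. If $Y_j$ has weight at least $2^{-\mu_j}$, the predictor fails at most $\mu_j$ times.

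The difficulty is that $Y_{j+1}$ depends on where the earlier predictors failed. Writing those positions into a program makes the bound on $\mu_j$ grow geometrically with $j$. Instead, our program for $Y_{j+1}$ *recomputes* the earlier predictors. Weights of size $2^{-\mu_j}$ can be estimated by sampling in time $2^{\mu_j}\mathsf{poly}(n)$, and only the logarithm of the time is charged. This gives
$$\mu_{j+1}\le\mu_j+\Delta$$
for a fixed polynomial $\Delta$, so all $n$ predictors fail only polynomially often.

The reduction must make exactly the same decisions as this exponential-time sampler. The value $\mathsf{Kt}(y)$ does not determine the weight of $y$, since $y$ may have many programs. We use the oracle to list *all* samples on which the sampler would succeed. This works when allowing somewhat longer programs does not increase the weight of $y$ by much. A randomly chosen bound on program length has this property.

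Several ingredients come from earlier work. The labels use Nisan–Wigderson reconstruction as a learner [21, 16, 4] and the bootstrapping of [16, 27]. They are a form of incrementally verifiable computation [28, 20]. The weights are a length-bounded speed prior [23, 6], and the mistake bound is in the style of Solomonoff [25]. Hirahara and Nanashima [15] obtain inductive inference for polynomial-time sources from meta-complexity; see [8] for a survey. Our choice of length bound resembles the telescoping argument of [14]. The new parts are the cascade and its exact emulation with the oracle.

### 1.2 Reducing Search and Learning to Decision

The succinct search result for $\mathsf{R_{Kt}}$ in [22] assumes that the decision problem is in BPP. Theorem 1.1 gives an oracle reduction in its place.

▶ **Corollary 1.3.** *The following tasks can be performed with zero error in expected polynomial time, given oracle access to $\mathsf{R_{Kt}}$.*

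1. ***Exact search:*** *Given $u$, find a program and a time bound attaining $\mathsf{Kt}(u)$.*
2. ***Succinct search:*** *Fix a language and a verifier for it whose proofs can be computed in exponential time. Given a positive instance, find an $\mathsf{R_{Kt}}$-oracle circuit whose truth table is a proof.*
3. ***Learning:*** *Fix $A\in\mathsf{EXP}$. Given $1^s$ and labeled examples of length at most $s$, find a size-$s$ $A$-oracle circuit with the fewest errors on them. Also, predict any such circuit online, on adversarially chosen inputs, with $O(s\log s)$ mistakes.*

For the polynomial-time measure $\mathsf{KT}$, a search to decision reduction with a polynomial loss in cost appears in [29]. The reduction for $\mathsf{Kt}$ in item 1 has no loss.

### 1.3 Further Discussion

**Avoiding a Karp–Lipton Collapse.** Downward self-reducible languages lie in PSPACE, which is why the earlier arguments first need $\mathsf{EXP}=\mathsf{PSPACE}$. We use downward self-reducibility only to check labels. Progress through the computation comes from prediction.

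**Open Questions.** Can the reduction be made deterministic? By Lemma 5.1, it would suffice to print a member of $\mathsf{R_{Kt}}$ of any given length in deterministic polynomial time with the oracle. Does Theorem 1.2 hold for a superlogarithmic gap? Our proof does not handle such gaps. Nor does it work with a PAC-learner for $\mathsf{EXP/poly}$ in place of the oracle.

## 2 Verifiable Summaries of Long Computations

The machine model and the standard tools we use are stated in Appendix A.

In Sections 2–4, fix $g$ and a $g$-approximation $R$. Our algorithms depend on $g$ but not on $R$. The parameter $n$ is sufficiently large, and $\mathbb F=\mathrm{GF}(2^n)$. *Efficient* means probabilistic $\mathsf{poly}(n)$ time with oracle $R$. A *circuit* is deterministic and may have $R$-gates. *Negligible* means $2^{-\Omega(n)}$.

▶ **Definition 2.1.** *A polynomial $f:\mathbb F^v\to\mathbb F$ is **$s$-simple** if $v\le s$, its total degree is at most $s$, and there is a string $p$ with $|p|\le s$ such that $U(p\xi)$ outputs $f(\xi)$ within $2^s$ steps for every $\xi\in\mathbb F^v$.*

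The next lemma is the usual reconstruction argument, proved in Appendix A.3. It will be important that the seed length does not depend on $s$.

▶ **Lemma 2.2** (Sketches). *Let $v\le s$ be polynomials in $n$, and let $r=4((v+1)n)^2$. There are $\gamma=1/\mathsf{poly}(n)$ and two algorithms as follows.*

- *A deterministic polynomial-time algorithm, using no oracle, maps a seed $w\in\{0,1\}^r$ to a fixed-length list of points in $\mathbb F^v$. Write $\mathsf{sk}_w(f)$ for the list of values of $f$ at these points.*
- *An efficient algorithm $\mathsf{Rec}$ maps a seed and a string to a list of circuits.*

*Call $w$ **good** for $f$ if, with probability at least $1-2^{-n}$, some circuit in $\mathsf{Rec}(w,\mathsf{sk}_w(f))$ computes $f$ everywhere. For every $s$-simple $f$, at least a $\gamma$ fraction of the seeds are good.*

We apply this lemma to an encoding of computations that can be evaluated in nearly linear time. Fix a machine $M$, an input $x$ of polynomial length, and a polynomial $K\ge n$. View each work tape as a scanned symbol between two stacks. A step pushes or pops each stack at most once, and popping an empty stack yields a blank.

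For $\tau\le2^K$, the *record* of time $\tau$ is an $O(K)$-bit string containing:

- the state, the input head position and the scanned symbols;
- the number of output symbols written so far, and the last of them;
- for each nonempty stack, its top symbol and an earlier time at which that stack held exactly what is now below the top.

The stack entries are defined by the following update rule. A push from time $\tau$ to $\tau+1$ stores the new symbol and $\tau$. A pop copies the entry for that stack from the record pointed to. Otherwise the entry is unchanged. Records repeat after $M$ halts. Thus each record is computable in polynomial time from $x$, the time, and $O(1)$ earlier records.

Define a Boolean table on indices $(\tau',i)\in\{0,1\}^{K+1}\times\{0,1\}^K$. Its entry is bit $i$ of record $\tau'$ if $\tau'\le\tau$ and that bit exists, and is $0$ otherwise. Let $\mathsf{hist}_K(M,x,\tau)$ be the multilinear extension of this table to $\mathbb F^{2K+1}$.

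▶ **Lemma 2.3.** *Let $f=\mathsf{hist}_K(M,x,\tau)$.*

1. *A value of $f$ can be computed without an oracle in time $(\tau+1)\,\mathsf{poly}(n)$.*
2. *If $\tau<2^K$, a circuit for $f$ efficiently yields a circuit for $\mathsf{hist}_K(M,x,\tau+1)$.*
3. *Given a circuit for $f$, we can efficiently determine whether $M$ has halted by time $\tau$, the length of its output, and any specified output bit.*

**Proof.** For item 1, simulate $M$, storing a pointer with each stack cell. As the records are produced, add up the Lagrange basis polynomials of their nonzero bits at the given point. For item 2, compute the next record and add its $O(K)$ Lagrange terms to the circuit. For item 3, read record $\tau$, and use binary search to find the time at which the required bit was written. ◀

▶ **Lemma 2.4** (Checking). *There is an efficient algorithm $\mathsf{Check}$ that takes $x,\tau$ and a polynomial-size circuit $C$, and either rejects or outputs a circuit. Let $f=\mathsf{hist}_K(M,x,\tau)$. Except with negligible probability,*

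1. *any circuit it outputs computes $f$ everywhere, and*
2. *it does not reject if $C$ computes $f$.*

**Proof.** Test $C$ for multilinearity and self-correct it (Fact A.1). Up to negligible error, we either reject or obtain a circuit computing some multilinear polynomial $A$ exactly. If $C$ computes $f$, we obtain $A=f$. It remains to test whether $A$ and $f$ agree on the Boolean cube.

Call an index of a Boolean table $B$ *violated* if its entry disagrees with the initial record, with the required zero padding, or with the update rule applied to the earlier records stored in $B$. Malformed records also count as violations. By induction on time, $B$ is the correct table iff no index is violated.

A violation is checked in polynomial time with oracle $B$. The Cook–Levin theorem therefore gives a polynomial-time constructible 3-CNF $\varphi(u)$ with the following property. The assignment $u$ includes query blocks $\xi_1,\dots,\xi_t$ and answer bits $a_1,\dots,a_t$, and $B$ has a violation iff some satisfying $u$ has $B(\xi_j)=a_j$ for all $j$. Let $\hat\varphi$ be the product of the arithmetized clauses. Since $\mathbb F$ has characteristic two, $A=f$ iff both
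$$A(\xi)^2+A(\xi)\qquad\text{and}\qquad \hat\varphi(u)\prod_{j=1}^t\bigl(1+a_j+A(\xi_j)\bigr)$$
vanish on all Boolean inputs.

Let $\Phi$ be either polynomial, in $e$ variables. Choose $\rho\in\mathbb F^e$ at random and put
$$\Phi_e(u)=\Phi(u)\prod_{j=1}^e(1+u_j+\rho_j),\qquad \Phi_i(u_1,\dots,u_i)=\sum_{a\in\{0,1\}}\Phi_{i+1}(u_1,\dots,u_i,a).$$
Then $\Phi_0$ is the value at $\rho$ of the multilinear extension of $\Phi|_{\{0,1\}^e}$. If $\Phi$ vanishes on the cube, $\Phi_0=0$. Otherwise $\Phi_0\ne0$ except with probability $e/2^n$.

Run the sum-check verifier (Fact A.2) on the claim $\Phi_0=0$, for both choices of $\Phi$. Output the circuit for $A$ if both runs accept. Item 1 holds however we supply the prover's messages.

To supply them, we learn circuits for $\Phi_{e-1},\dots,\Phi_1$ in turn. Suppose $A=f$. Each $\Phi_i$ is then computable in exponential time from $x,\tau,\rho,i$. So, viewed as polynomials in $e$ variables, they are all $s'$-simple for one polynomial $s'$. Let $\gamma'$ be the corresponding parameter of Lemma 2.2.

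Given a circuit for $\Phi_{i+1}$, we can evaluate $\Phi_i$. Compute its sketches for $n/\gamma'$ random seeds and run $\mathsf{Rec}$ on each. Select a candidate that agrees with $\Phi_i$ on $n$ fresh random points, rejecting if there is none, and self-correct it. The result computes $\Phi_i$ except with negligible probability. Its size is a fixed polynomial, independent of the size of the previous circuit. These circuits give the honest prover's messages by interpolation, which proves item 2. ◀

Now fix $L\in\mathsf{EXP}$, a machine $M_L$ deciding it, and an input $x$. Choose $n\ge|x|$, polynomial in $|x|$, such that $M_L(x)$ halts within $T=2^n$ steps. The polynomials $f_\tau=\mathsf{hist}_n(M_L,x,\tau)$, for $0\le\tau\le T$, are $4n$-simple.

Apply Lemma 2.2 with $v=2n+1$ and $s=4n$, obtaining $\gamma_0$. Let $\omega$ be a list of $\lceil2n/\gamma_0\rceil$ random seeds. Except with negligible probability, $\omega$ contains a good seed for every $f_\tau$. Fix such an $\omega$.

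The *label* $\alpha_\tau$ is the concatenation of $\mathsf{sk}_w(f_\tau)$ over the seeds $w$ in $\omega$. All labels have the same length $b=\mathsf{poly}(n)$.

▶ **Lemma 2.5** (Labels). *Given $x$ and $\omega$, any label can be computed without an oracle in time $2^n\mathsf{poly}(n)$. Moreover, we can efficiently do each of the following with negligible error:*

1. *compute $\alpha_0$, and compute $\alpha_{\tau+1}$ from $(\tau,\alpha_\tau)$;*
2. *given $\tau$ and any $\beta\in\{0,1\}^b$, decide whether $\beta=\alpha_\tau$;*
3. *given $\alpha_T$, decide whether $x\in L$.*

**Proof.** The first assertion and the computation of $\alpha_0$ follow from Lemma 2.3(1). Given $(\tau,\beta)$, run $\mathsf{Rec}$ on each block of $\beta$ and $\mathsf{Check}$ on each resulting circuit. Up to negligible error, any circuit we obtain computes $f_\tau$, and we do obtain one if $\beta=\alpha_\tau$. From this circuit we can compute $\alpha_\tau$ and compare it with $\beta$. The remaining claims follow from Lemma 2.3(2) and (3). ◀

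## 3 Searching for Programs with the Oracle

We fix the following polynomially bounded parameters, in order:
$$\Delta=|\omega|+n^2,\qquad \mu=n\Delta,\qquad K=\mu+n,\qquad r=4((2K+2)n)^2,\qquad W=r+\mu+n.$$
Let $H$ be the least power of two that is at least $100n\mu^2$. Put $\ell_{\max}=2\mu b+nHW$. Let $Q$ be the least power of two that is at least $2^{12}\mu^3H^3\ell_{\max}^2$. For large $n$ we have $\log Q\le n$.

Let $\bar p$ be a standard prefix-free encoding of $p$, of length $|p|+O(\log(|p|+2))$. A string $d$ *prints $y$ by time $t$* if it begins with some $\bar p$ such that $U(p)$ halts within $t$ steps with an output that has $y$ as a prefix. Define
$$\mathbf m_\ell(y)=\sum_{k\ge1}2^{-k}\Pr_{d\in\{0,1\}^\ell}\bigl[d\text{ prints }y\text{ by time }2^k\bigr].$$
Clearly $\mathbf m_\ell(yy')\le\mathbf m_\ell(y)\le\mathbf m_{\ell+1}(y)\le1$.

Suppose $P$ is a set of programs with $|\bar p|\le\ell$, where each $p\in P$ halts in $t_p$ steps with an output extending $y$. Then
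$$\mathbf m_\ell(y)\ge\sum_{p\in P}2^{-|\bar p|}/t_p.\tag{1}$$
Applying (1) to optimal programs gives, whenever all programs of length at most $\kappa$ have encodings of length at most $\ell$,
$$\#\{u\text{ extending }y:\mathsf{Kt}(u)\le\kappa\}\le\mathsf{poly}(\kappa)\,2^\kappa\,\mathbf m_\ell(y).\tag{2}$$

For the rest of this section, fix $\ell\le\ell_{\max}$ and a threshold $\sigma\in(1/2,1]$ that is a multiple of $1/(2H)$.

▶ **Definition 3.1.** *The **level** $\mathsf{lev}(y)$ is the least integer $\lambda\ge0$ with $2^\lambda\mathbf m_\ell(y)\ge\sigma$, or $\infty$ if there is none. A string $y$ with $|y|\le\ell$ is **regular** for $(\ell,\sigma)$ if*

- *(R1) $\mathbf m_\ell(y)\ge2^{-\mu}$;*
- *(R2) $|2^\lambda\mathbf m_\ell(y)-\sigma|\ge1/(8H)$ for all integers $\lambda\ge0$;*
- *(R3) $\mathbf m_{\ell+W}(y)\le2\,\mathbf m_\ell(y)$.*

Extending a string cannot decrease its level. A regular string has level at most $\mu$. By minimality of the level,
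$$2^\lambda\mathbf m_\ell(y)\le2\qquad\text{for all }0\le\lambda\le\mathsf{lev}(y).\tag{3}$$

We first compute levels by sampling, using a random shift of a small-bias set as in [10]. For $0\le\lambda\le\mu$ and $1\le k\le\lambda+\log Q$, take from Fact A.3 a multiset $B_{\lambda,k}\subseteq\{0,1\}^\ell$ with
$$Q2^{\lambda-k}\le|B_{\lambda,k}|\le4Q2^{\lambda-k}.$$
For $z\in\{0,1\}^\ell$, call $(k,i)$ a *hit* for $(y,\lambda,z)$ if $z\oplus B_{\lambda,k}(i)$ prints $y$ by time $2^k$. Put
$$E_\lambda(y;z)=\sum_{\text{hits }(k,i)}\frac{2^{\lambda-k}}{|B_{\lambda,k}|}.$$
Direct simulation computes this number, without an oracle, in time $2^\lambda\mathsf{poly}(n)$. Call $z$ *accurate* for $y$ if the least $\lambda$ with $E_\lambda(y;z)\ge\sigma$ is $\mathsf{lev}(y)$.

▶ **Lemma 3.2.** *If $y$ is regular, then all but a $1/H$ fraction of the strings $z$ are accurate for $y$.*

**Proof.** Fix $\lambda\le\mathsf{lev}(y)$. Let $\pi_k$ be the probability that a random $d\in\{0,1\}^\ell$ prints $y$ by time $2^k$. The mean of $E_\lambda(y;z)$ is $\sum_{k\le\lambda+\log Q}2^{\lambda-k}\pi_k$, which is within $1/Q$ of $2^\lambda\mathbf m_\ell(y)$.

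By Fact A.3 and (3), the contribution of a single $k$ has standard deviation at most
$$2^{\lambda-k}\,\ell\sqrt{\pi_k/|B_{\lambda,k}|}\le\ell\sqrt{2^{\lambda-k}\pi_k/Q}\le\ell\sqrt{2/Q}.$$
There are at most $2\mu$ values of $k$, so the variance of $E_\lambda(y;z)$ is at most $8\mu^2\ell^2/Q$. By Chebyshev's inequality, a deviation of at least $1/(16H)$ from the mean has probability at most $1/(2\mu H)$.

Take a union bound over the at most $\mu+1$ values of $\lambda$. Except with probability $1/H$, all the estimates have error less than $1/(8H)$. By (R2), they then lie on the correct side of $\sigma$. ◀

The oracle lets us carry out this exponential-time computation in polynomial time.

▶ **Lemma 3.3** (Listing the hits). *There is an efficient algorithm, taking $y,\ell,\lambda,z$ as input, with the following guarantee. Let $y$ be regular and $\lambda\le\mathsf{lev}(y)$. For all but a $2/H$ fraction of the strings $z$, the algorithm outputs, with negligible error, exactly the set of hits for $(y,\lambda,z)$. With each hit it gives the $b$ output bits following $y$, if there are that many.*

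**Proof.** Whenever $z\oplus B_{\lambda,k}(i)$ begins with an encoding $\bar p$, put $f_{k,i}=\mathsf{hist}_K(U,p,2^k)$. This is defined because $k\le\mu+\log Q\le K$. All these polynomials are $s$-simple for one polynomial $s$. Apply Lemma 2.2 with $v=2K+1$ and this $s$, obtaining $\gamma$. The seed length is the parameter $r$ fixed above.

For a seed $w$, encode $(k,i,\mathsf{sk}_w(f_{k,i}))$ as a string of fixed length $D=\mathsf{poly}(n)$. Use its bits as the coefficients of a polynomial $P_{k,i,w}$ of degree less than $D$ over $\mathrm{GF}(q)$. Here $q=\mathsf{poly}(n)$ is a power of two that we choose last. For a constant $c$, let
$$\kappa=\ell+r+\lambda+\log q+\lceil c\log n\rceil.$$
Whatever $c$ and $q$ are, $\log q+\lceil c\log n\rceil\le n/2$ for large $n$. For $a,e\in\mathrm{GF}(q)$, let
$$u_{z,w,a,e}=y\,z\,w\,a\,e\,0\cdots0,$$
padded to length $2\kappa$. This is possible since $|y|\le\ell$. Define
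$$S_{z,w}=\{(a,e):u_{z,w,a,e}\notin R\}.$$
We can compute $S_{z,w}$ with $q^2$ oracle queries. We show that it contains the graph of $P_{k,i,w}$ for every hit, and that it is usually small.

*Every hit gives a graph in $S_{z,w}$.* Let $(k,i)$ be a hit and let $e=P_{k,i,w}(a)$. Describe $u_{z,w,a,e}$ by $z,w,a,i$ and $O(\log n)$ bits of numerical parameters, including $k$, $|y|$ and $\kappa$. The index $i$ takes at most $\lambda+\log Q+2-k$ bits.

From this description, recover $p$ and run $U(p)$ to obtain $y$. Then compute the sketch and $e$. By Lemma 2.3(1), this takes time $2^k\mathsf{poly}(n)$. The two occurrences of $k$ cancel, giving
$$\mathsf{Kt}(u_{z,w,a,e})\le\ell+r+\lambda+\log q+O(\log n).$$
The implied constant does not depend on $c$ or $q$, since $\log q\le n$ and $\kappa\le\ell_{\max}+W$. Fix $c$ so that this bound is less than $\kappa-g\log(2\kappa)$. Then $(a,e)\in S_{z,w}$.

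*The set $S_{z,w}$ is usually small.* Distinct tuples $(z,w,a,e)$ give distinct extensions of $y$. Those outside $R$ have $\mathsf{Kt}$ complexity less than $\kappa+g\log(2\kappa)$. Programs of that length have encodings of length at most $\ell+r+\mu+n=\ell+W$. By (2), (R3) and (3),
$$\mathbb E_{z,w}|S_{z,w}|\le\mathsf{poly}(n)\,2^{\kappa-\ell-r}\,\mathbf m_{\ell+W}(y)\le\Lambda q$$
for a polynomial $\Lambda$ that does not depend on $q$.

Put $\Lambda'=2H\Lambda/\gamma$ and apply Markov's inequality twice. For all but a $1/H$ fraction of $z$, all but a $\gamma/2$ fraction of seeds satisfy $|S_{z,w}|\le\Lambda'q$. Also, the expected number of hits is at most $4Q2^\lambda\mathbf m_\ell(y)\le8Q$. So for all but a $1/H$ fraction of $z$, there are at most $8QH$ hits. Fix $z$ outside these two exceptional sets.

*The algorithm.* Choose $q>D\Lambda'$. Repeat the following for $\lceil2n/\gamma\rceil$ random seeds $w$.

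1. Compute $S_{z,w}$, and skip this seed if $|S_{z,w}|>\Lambda'q$.
2. List all polynomials of degree less than $D$ whose graphs lie in $S_{z,w}$. Fact A.4 applies because $q>\sqrt{D\Lambda'q}$.
3. Parse each polynomial as $(k,i,\beta)$ and extract $p$ from $z\oplus B_{\lambda,k}(i)$, discarding malformed entries. Run $\mathsf{Rec}(w,\beta)$, and apply $\mathsf{Check}$ for $\mathsf{hist}_K(U,p,2^k)$ to each resulting circuit.
4. Whenever $\mathsf{Check}$ returns a circuit, use Lemma 2.3(3) to decide whether $(k,i)$ is a hit and to read the bits following $y$. Report each hit once.

By Lemma 2.4(1), every report is correct except with negligible probability. For any given hit, at least a $\gamma/2$ fraction of seeds are good for $f_{k,i}$ and are not skipped. That hit is therefore missed with negligible probability. There are only polynomially many hits, so all of them are found except with negligible probability. ◀

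## 4 Hardness via a Cascade of Predictors

For $0\le j<n$, independently choose uniform elements
$$h_j\in\{1,\dots,H\},\qquad \sigma_j\in\left\{\tfrac12+\tfrac{i}{2H}:1\le i\le H\right\}.$$
Put $\ell_j=2\mu b+(jH+h_j)W$. For all choices we have $W\le\ell_j\le\ell_{\max}$, and $\ell_j\ge\ell_{j-1}+W$ when $j\ge1$. Write $\mathsf{lev}_j$ for the level defined by $(\ell_j,\sigma_j)$.

We define lists $I_0,\dots,I_n$ of time intervals, each ordered from left to right. The intervals in $I_j$ have length $2^{n-j}$, and $I_0$ consists of $(0,T]$.

Let $Y_{j,i}$ be the concatenation of the labels at the right endpoints of the first $i$ intervals of $I_j$, for $0\le i\le|I_j|$. Let $Y_j$ be the longest of these strings. For $j<n$, call the $i$th interval of $I_j$ *surprising* if
$$\mathsf{lev}_j(Y_{j,i})>\mathsf{lev}_j(Y_{j,i-1}).$$
The list $I_{j+1}$ consists of both halves of each surprising interval of $I_j$.

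These definitions do not involve the oracle. Moreover, $Y_j$ depends only on $x$, $\omega$ and the choices made at depths less than $j$.

▶ **Lemma 4.1.** *With probability at least $0.97$, we have $|I_j|\le2\mu$ for every $j\le n$, and for every $j<n$,*

1. *$\mathbf m_{\ell_j}(Y_j)\ge2^{-(j+1)\Delta}$;*
2. *every $Y_{j,i}$ is regular for $(\ell_j,\sigma_j)$.*

**Proof.** Levels are nonnegative integers and do not decrease along $Y_j$. So item 1 at depth $j$ bounds the number of surprising intervals by $(j+1)\Delta\le\mu$, which gives $|I_{j+1}|\le2\mu$.

Fix choices at depths less than $j$ for which both items hold. This fixes $Y_j$, and $|Y_j|\le2\mu b\le\ell_j$. We show that item 1 holds for *every* choice of $h_j$.

Consider a program containing $x,\omega,n,j$, the earlier choices $(h_{j'},\sigma_{j'})$, and a string $z\in\{0,1\}^{\ell_{j-1}}$. For $j=0$, take $z$ to be empty. The program constructs $I_0,Y_0,\dots,I_j,Y_j$ in order and outputs $Y_j$. It computes labels by direct simulation. To find $\mathsf{lev}_{j'}(y)$, it takes the first $\ell_{j'}$ bits $z'$ of $z$ and finds the least $\lambda$ with $E_\lambda(y;z')\ge\sigma_{j'}$.

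There are at most $n(2\mu+1)$ strings $Y_{j',i}$ with $j'<j$. By Lemma 3.2 and a union bound, for at least half of all $z$ the relevant prefixes of $z$ are accurate for all of them. For such $z$ the program outputs $Y_j$. Every level it computes is at most $j\Delta$, so its running time on $U$ is at most
$$(2^n+2^{j\Delta})\,\mathsf{poly}(n).$$
Its encoded length is $|z|+|\omega|+O(n\log n)\le|z|+W\le\ell_j$. Summing (1) over these $z$ gives
$$\mathbf m_{\ell_j}(Y_j)\ge2^{-j\Delta-|\omega|-O(n\log n)}\ge2^{-(j+1)\Delta}.$$
This proves item 1. It also proves (R1) for all prefixes of $Y_j$.

Now fix $y=Y_{j,i}$. As $h$ runs from $1$ to $H+1$, the numbers $\mathbf m_{2\mu b+(jH+h)W}(y)$ are nondecreasing and lie in $[2^{-\mu},1]$. They can more than double at most $\mu$ times. Thus (R3) fails for at most $\mu$ choices of $h_j$.

Given $h_j$, at most two of the numbers $2^\lambda\mathbf m_{\ell_j}(y)$ lie within $1/(8H)$ of $(1/2,1]$. Each is that close to at most one possible threshold. Thus (R2) fails for at most two choices of $\sigma_j$.

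Item 2 therefore fails at depth $j$ with conditional probability at most $(2\mu+1)(\mu+2)/H$. Summing over all depths gives at most $3n\mu^2/H\le0.03$. ◀

**Proof of Theorem 1.2.** The reduction chooses $\omega$ and all the pairs $(h_j,\sigma_j)$ at random. It maintains strings $y_0,\dots,y_{n-1}$, initially empty. The following procedure takes a depth $j$, an interval $(\tau,\tau']$ and the label $\alpha_\tau$, and returns $\alpha_{\tau'}$.

$\mathsf{Advance}(j,(\tau,\tau'],\alpha_\tau)$:

1. If $j=n$, then $\tau'=\tau+1$. Compute $\alpha_{\tau'}$ by Lemma 2.5(1) and return it.
2. Draw a fresh $z\in\{0,1\}^{\ell_j}$. For $\lambda=0,1,\dots,\mu$, list the hits for $(y_j,\lambda,z)$ by Lemma 3.3. Stop at the first $\lambda$ with $E_\lambda(y_j;z)\ge\sigma_j$.
3. For each hit at this $\lambda$, use Lemma 2.5(2) to test whether its $b$-bit continuation is $\alpha_{\tau'}$. Let $E'$ be the sum of $2^{\lambda-k}/|B_{\lambda,k}|$ over the hits $(k,i)$ that pass.
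4. If $E'\ge\sigma_j$, take $\alpha_{\tau'}$ from a passing hit. Otherwise obtain it by calling $\mathsf{Advance}$ at depth $j+1$ on the left half of the interval, and then on the right half with the label just returned.
5. Append $\alpha_{\tau'}$ to $y_j$ and return it.

Step 4 recurses whenever $E'<\sigma_j$, even if the correct label has been found. This keeps the recursion identical to the one analyzed in Lemma 4.1.

The reduction calls $\mathsf{Advance}(0,(0,T],\alpha_0)$ and decides $x$ from the result by Lemma 2.5(3). It rejects if some step cannot be completed or if more than $2\mu(n+1)$ calls are made. Hence it always runs in polynomial time.

Suppose that $\omega$ is as in Section 2 and that the conclusion of Lemma 4.1 holds. We show by induction over the execution that, unless a subroutine fails, the calls at depth $j$ are exactly the intervals of $I_j$, in order, and all returned labels are correct.

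At the $i$th call at depth $j<n$, the induction hypothesis gives $y_j=Y_{j,i-1}$ and $y_j\alpha_{\tau'}=Y_{j,i}$. Both strings are regular, and both are independent of the fresh $z$. Except with probability $(2\mu+4)/H$, this $z$ is accurate for both strings and avoids the exceptional sets of Lemma 3.3 for all $\lambda\le\mathsf{lev}_j(y_j)$.

In that case, step 2 stops at $\lambda=\mathsf{lev}_j(Y_{j,i-1})$. The hits for $Y_{j,i}$ are exactly the hits for $Y_{j,i-1}$ whose continuation is $\alpha_{\tau'}$. Hence $E'=E_\lambda(Y_{j,i};z)$. Since $\lambda\le\mathsf{lev}_j(Y_{j,i})$, accuracy gives
$$E'\ge\sigma_j\iff\mathsf{lev}_j(Y_{j,i})=\lambda.$$
So the procedure recurses exactly on the surprising intervals. It returns the correct label in either case, which completes the induction.

There are at most $2\mu$ calls at each depth, so the limit on calls is not exceeded. The total error is at most
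$$0.03+\frac{2n\mu(2\mu+4)}{H}+2^{-\Omega(n)}<\frac13.$$
The finitely many inputs for which $n$ is too small are handled by a table. ◀

## 5 Zero Error and Search to Decision

We remove the error as in [1], by using a string certified by the oracle as a hard truth table.

▶ **Lemma 5.1.** *For every $L\in\mathsf{EXP}$ there are a deterministic polynomial-time oracle machine $\mathcal A$ and an efficiently computable power of two $N=\mathsf{poly}(|x|)$ such that $\mathcal A^{\mathsf{R_{Kt}}}(x,u)=L(x)$ for every $u\in\mathsf{R_{Kt}}$ of length $N$.*

**Proof.** Membership in $\mathsf{R_{Kt}}$ is decidable in time exponential in a linear function of the input length. So if $u$ is the truth table of an $\mathsf{R_{Kt}}$-oracle circuit with at most $\sqrt N$ wires, then $\mathsf{Kt}(u)=O(\sqrt N\log N)$. For large $N$, no $u\in\mathsf{R_{Kt}}$ has such a circuit.

Choose $N$ large enough that the generator of Fact A.6, applied to $u$, fools the machine of Theorem 1.2 on input $x$. Let $\mathcal A$ take the majority answer over the generator's outputs. ◀

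**Proof of Theorem 1.1.** Since $\mathsf{R_{Kt}}\in\mathsf{EXP}$, we have $\mathsf{ZPP}^{\mathsf{R_{Kt}}}\subseteq\mathsf{EXP}$. Conversely, at least half of the strings of length $N$ are in $\mathsf{R_{Kt}}$. Sample strings until the oracle accepts one, and apply Lemma 5.1. ◀

**Proof of Corollary 1.3.** Exhaustive search finds the first optimal $\mathsf{Kt}$ description in exponential time. It also finds the first size-$s$ $A$-oracle circuit with the fewest errors on a sample. Both objects have polynomial length, so Theorem 1.1 computes them bit by bit.

For online learning, predict by majority vote among the size-$s$ circuits consistent with the previous examples. This vote is computable in exponential time, so Theorem 1.1 applies. Each mistake removes at least half of the remaining candidates, of which there are initially $2^{O(s\log s)}$.

For succinct search, take proof lengths to be powers of two, as in [22]. The length of the proof computed for $x$, and its $i$th bit, are computable in exponential time. Find the length using Theorem 1.1. Apply Lemma 5.1 to the language of pairs $(x,i)$ for which the bit is $1$, and sample a suitable $u\in\mathsf{R_{Kt}}$. Output a circuit for $i\mapsto\mathcal A^{\mathsf{R_{Kt}}}((x,i),u)$. ◀

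## A Preliminaries

### A.1 Kolmogorov Complexity

Machines are multitape Turing machines with a read-only input tape and a write-only output tape. We fix any *efficient* universal machine $U$. This means that for every machine $M$ there is a string $c_M$ such that, if $M(x)$ halts in $t$ steps, then $U(c_Mx)$ gives the same output in $(t+|x|)\,\mathsf{polylog}(t+|x|)$ steps. The implied constants may depend on $M$. We set
$$\mathsf{Kt}(u)=\min\{|p|+\lceil\log t\rceil:U(p)\text{ halts with output }u\text{ within }t\text{ steps}\}.$$
Theorem 1.2 also covers any definition that differs from this one by $O(\log|u|)$.

### A.2 Algebraic Tools

The field $\mathrm{GF}(2^e)$ can be constructed deterministically in time $\mathsf{poly}(e)$ [24]. In Facts A.1, A.2 and A.5, the field is $\mathbb F=\mathrm{GF}(2^n)$, and all degrees, numbers of variables and circuit sizes are polynomial in $n$. The deterministic circuits in Facts A.1 and A.5 come from the cited randomized procedures by reducing the error below $2^{-n}|\mathbb F|^{-v}$ and fixing the coins at random.

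▶ **Fact A.1** (Testing [3, 5] and self-correction [7]). *There is an efficient test that accepts every multilinear function $\mathbb F^v\to\mathbb F$, and accepts with negligible probability any function at relative distance more than $1/10$ from all multilinear functions. Given a circuit within distance $1/10$ of a polynomial of known degree bound, one can efficiently construct, with negligible error, a circuit computing that polynomial everywhere.*

▶ **Fact A.2** (Sum-check [19]). *A claimed value of $\sum_{u\in\{0,1\}^e}\Psi(u)$, for a polynomial $\Psi$, can be verified by a polynomial-time interactive protocol using one evaluation of $\Psi$. Completeness is perfect, and the soundness error is at most $e\deg(\Psi)/|\mathbb F|$. The honest messages are univariate restrictions of the partial sums of $\Psi$ over its last variables.*

▶ **Fact A.3** (Small-bias sets [2]). *For all $\ell,t\ge1$ there is a multiset $B\subseteq\{0,1\}^\ell$ of size $4^t$ and bias at most $\ell/2^t$, whose $i$th element is computable in time $\mathsf{poly}(\ell,t)$. If $\chi:\{0,1\}^\ell\to\{0,1\}$ has mean $\pi$, then for uniform $z$ the average $\mathbb E_{d\in B}\,\chi(z\oplus d)$ has mean $\pi$ and variance at most $\pi\ell^2/|B|$.*

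The variance bound follows from Parseval's identity, since averaging over $B$ multiplies each nonconstant Fourier coefficient by a number of absolute value at most $\ell/2^t$.

▶ **Fact A.4** (List decoding [11]). *Given $S\subseteq\mathrm{GF}(q)^2$, one can list in time $\mathsf{poly}(q,D)$ all polynomials of degree less than $D$ whose graphs contain more than $\sqrt{D|S|}$ points of $S$.*

▶ **Fact A.5** (Local list decoding [9, 26]). *Let $f:\mathbb F^v\to\mathbb F$ be a polynomial of known degree bound, and let $\varepsilon=1/\mathsf{poly}(n)$. Suppose a circuit agrees with $(\xi,\eta)\mapsto\langle f(\xi),\eta\rangle \bmod 2$ on at least a $1/2+\varepsilon$ fraction of $\mathbb F^v\times\{0,1\}^n$. From this circuit one can efficiently produce a list of circuits that, with probability at least $1/2$, contains one computing $f$ everywhere.*

▶ **Fact A.6** (Relativized derandomization [17]). *There are $\varepsilon>0$ and a polynomial-time map from truth tables of length $N$ to lists of strings of length $\lfloor N^\varepsilon\rfloor$ such that the following holds for every oracle and all large $N$. If the truth table has no oracle circuit with at most $\sqrt N$ wires, then the list fools all oracle circuits with at most $N^\varepsilon$ wires to within $1/10$.*

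### A.3 Sketches

**Proof of Lemma 2.2.** Put $\nu=(v+1)n$, so that $r=4\nu^2$, and let $N=2(r+2s+n)$. The design construction of [21] gives, in polynomial time, sets $S_1,\dots,S_N\subseteq[r]$ of size $\nu$ with pairwise intersections at most $\log N$. One takes the graphs, on $\nu$ fixed points, of distinct polynomials of degree at most $\log N$ over a prime field of size between $\nu$ and $2\nu$.

Let $h(\xi,\eta)=\langle f(\xi),\eta\rangle\bmod2$, a function on $\nu$ bits, and define
$$G(w)=h(w|_{S_1})\cdots h(w|_{S_N}).$$
Since $f$ is $s$-simple, $\mathsf{Kt}(G(w))\le r+2s+O(\log n)<N/2-g\log N$. Hence $G(w)\notin R$ for every $w$. By counting, a uniform $N$-bit string is in $R$ with probability at least $1/2$.

The sketch points for $w$ are the $\xi$-parts of the strings $w'|_{S_j}$, taken over all $j<i$ and all $w'$ that agree with $w$ outside $S_i\cap S_j$. There are at most $N^3$ of them, and we pad the list to this length.

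For an index $i$ and bits $a=(a_i,\dots,a_N)$, define a circuit $P_{w,i,a}$ as follows. On input $\zeta\in\{0,1\}^\nu$, it forms $w'$ from $w$ by placing $\zeta$ in the positions $S_i$, and outputs
$$a_i\oplus R\bigl(G(w')_1\cdots G(w')_{i-1}\,a_i\cdots a_N\bigr).$$
The bits $G(w')_j$ for $j<i$ are read from tables determined by $w$ and $\mathsf{sk}_w(f)$. By the standard hybrid argument, the expected agreement of $P_{w,i,a}$ with $h$, over uniform $w,i,a$, is at least $1/2+1/(2N)$.

By averaging, at least a fraction $\gamma=1/(4N)$ of the seeds have expected agreement at least $1/2+1/(4N)$. For each such seed, a random pair $(i,a)$ gives agreement at least $1/2+1/(8N)$ with probability at least $1/(8N)$.

The algorithm $\mathsf{Rec}$ tries $16Nn$ random pairs $(i,a)$, applies Fact A.5 to each resulting circuit, and outputs the union of the lists. For each of these seeds, it fails with probability at most $(1-1/(16N))^{16Nn}\le2^{-n}$. ◀
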